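# The computational cost of data-driven covariate selection in linear Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional independences can identify a causal effect even when the causal graph is unknown. For pre-treatment covariates, Entner, Hoyer and Spirtes gave two rules that detect every such case, but applying them means searching over sets of covariates. We ask whether any method can avoid this search, and answer the question for linear Gaussian models with latent variables. First, we give models with random coefficients in which the effect is identified, is bounded away from zero, and can be estimated from polynomially many samples. Under the learning-with-errors assumption, no polynomial-time method finds even its sign with probability above 0.51. Second, for $\lambda$-strongly faithful models with bounded condition number, we implement the rules in time $\exp(O(\lambda^{-1}\log\lambda^{-1}))$ times a polynomial. Under the randomized exponential time hypothesis, the power of $\lambda^{-1}$ cannot be lowered, even if the covariance matrix is known exactly and only the sign of an identified effect is wanted. The same two bounds hold for learning the equivalence class of a strongly faithful Gaussian DAG.

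## 1 INTRODUCTION

An investigator who estimates a causal effect from observational data must decide which covariates to adjust for. Omitting a confounder causes bias, and so does including a collider. Entner et al. (2013) showed that the data can sometimes make this decision. When the covariates precede the treatment, two rules extract everything that conditional independences say about whether there is an effect. If they find one, they also supply an adjustment set.

Both rules ask whether *some* set of covariates passes a test. Entner et al. note that trying every set is infeasible beyond a few dozen covariates, and they suggest trying only small or randomly chosen sets. This gives up completeness. One may hope that a better algorithm would restore it, perhaps one that uses the numerical values of the correlations rather than test outcomes. One may also hope that hard cases require finely tuned parameters, or are cases in which the sample is too small anyway.

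We show that, under standard complexity assumptions, these hopes fail already for linear Gaussian models. The lower bounds apply to all algorithms, and so to any nonparametric method that is meant to cover these models.

Section 3 treats a family of graphs with random coefficients, in which each of $p$ covariates either must or must not be adjusted for. Exhaustive search estimates the effect from polynomially many samples, while under a lattice assumption efficient methods do little better than guess its sign. A stronger form of the assumption lets us determine roughly how much data an efficient method needs in this family.

Section 4 treats strong faithfulness, the usual condition for uniform consistency. For well-conditioned covariance matrices we give a faster complete algorithm, and show that the exponent in its running time is essentially optimal.

## 2 MODEL AND PROBLEM SETUP

The observed variables are a treatment $x$, an outcome $y$ and a set $\mathcal W$ of covariates. Together with any number of latent variables, they follow a linear structural equation model on a directed acyclic graph (DAG), with independent centered Gaussian errors. No covariate is a descendant of $x$ or $y$, and $x$ is not a descendant of $y$. We write $\theta$ for the causal effect of $x$ on $y$, and $\Sigma$ for the covariance matrix of the observed variables. The partial covariance of $a$ and $b$ given a set $T$ is $\Sigma(a,b\mid T)$.

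**Definition 1 (Faithfulness).** *A model is* faithful *if every vanishing partial correlation among observed variables is entailed by a d-separation. It is* $\lambda$-strongly faithful *if, in addition, all other partial correlations among observed variables have absolute value at least $\lambda$ (Zhang and Spirtes, 2003).*

The rules of Entner et al. (2013) concern a set $\mathcal Z\subseteq\mathcal W$ and a covariate $w\notin\mathcal Z$, which we call a *witness*.

**R1:** If $w\not\perp\!\!\!\perp y\mid\mathcal Z$ and $w\perp\!\!\!\perp y\mid\mathcal Z\cup\{x\}$, report a non-zero effect and adjust for $\mathcal Z$.

**R2:** If $x\perp\!\!\!\perp y\mid\mathcal Z$, or if $w\not\perp\!\!\!\perp x\mid\mathcal Z$ and $w\perp\!\!\!\perp y\mid\mathcal Z$, report a zero effect.

Both rules are sound in faithful models. In particular, when R1 applies, $\theta$ is the coefficient of $x$ in the regression of $y$ on $x$ and $\mathcal Z$. Our lower bounds concern a very modest task: *given the promise that R1 applies to some pair $(w,\mathcal Z)$, find the sign of $\theta$.*

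An estimator receives the sample covariance matrix of $N$ independent observations, to polynomially many binary digits. When $N$ is polynomial, it may also see the observations themselves. It is *efficient* if it is computed by circuits of size polynomial in the number of variables. This includes randomized polynomial-time algorithms. An efficient estimator is thus not charged for reading a large sample.

We use two complexity assumptions. Let $\chi$ be the centered Gaussian distribution with standard deviation $n$, rounded to the nearest integer.

**Assumption 1 (Learning with errors, LWE).** *Let $q=2^{\ell}$ and let $M$ be polynomial in $n$. Draw $B\in\mathbb Z_q^{M\times n}$ uniformly, $s\sim\chi^n$ and $e\sim\chi^M$. Polynomial-size circuits cannot distinguish $(B,\,Bs+e \bmod q)$ from a uniform pair with non-negligible advantage. The* polynomial form *assumes this for $\ell=\lceil a\log_2 n\rceil$ and every constant $a\ge2$. The* subexponential form *assumes it for $\ell=\lceil n^a\rceil$ and every $a\in(0,1)$.*

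Assumption 1 follows from the worst-case hardness, for quantum circuits, of approximating the length of a shortest lattice vector within a factor $q\,n^{O(1)}$ (Regev, 2009; Applebaum et al., 2009; Peikert et al., 2017).

**Assumption 2 (Randomized exponential time hypothesis).** *For some $c>0$, no randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$.*

## 3 HARDNESS FOR RANDOM COEFFICIENTS

We define a random model with covariates $c_1,\dots,c_p$ and $m\le p$ further covariates $w=(w_1,\dots,w_m)$, which will serve as witnesses. The $w_j$ and the latent variables $u,v_1,\dots,v_p$ are independent standard Gaussians. For a uniformly random set $Z\subseteq\{1,\dots,p\}$, let

$$
\begin{aligned}
c_1&=a_1^\top w+\nu u+\mu_1v_1+e_1,\\
c_i&=a_i^\top w+\mu_iv_i+e_i\qquad(i\ge2),\\
x&=\alpha^\top w+\kappa u+e_x,\\
y&=\theta x+\sum_{i\in Z}b_ic_i+\sum_{i\notin Z}d_iv_i+e_y .
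\end{aligned}
$$

For $i\in Z$, the covariate $c_i$ is a cause of $y$ and lies on an open back-door path. For $i\notin Z$, it is a collider on a closed one. We fix the scale of $c_i$ by choosing $\operatorname{Var}(e_i)$ so that $\xi_i=c_i-a_i^\top w$ has variance one.

The following quantities are drawn independently and uniformly:

- $\nu,\mu_1,\dots,\mu_p$ from $[1/3,1/2]$;
- $\kappa$, $\operatorname{Var}(e_x)$, $\theta_+$ and $-\theta_-$ from $[1,2]$;
- $b_2,\dots,b_p$ from $[1/p,2/p]$;
- $\alpha,g_1,\dots,g_p$ from $[-p^{-2},p^{-2}]^m$;
- $\sigma^2$ from $[C_0,2C_0]$, where $C_0$ is a large absolute constant.

Put $\Delta=\theta_+-\theta_-$, $V=\kappa^2+\operatorname{Var}(e_x)$ and $r=\kappa\nu$. The remaining coefficients are

$$
b_1=-\frac{\Delta V}{r},\quad d_1=\frac{b_1+\Delta r}{\mu_1},\quad a_1=\frac{g_1-\Delta\alpha}{b_1},\qquad d_i=\frac{b_i}{\mu_i},\quad a_i=\frac{g_i}{b_i}\quad(i\ge2).
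$$

The effect is $\theta=\theta_+$ if $1\in Z$, and $\theta=\theta_-$ otherwise. Finally, $\operatorname{Var}(e_y)$ is chosen so that $y$ has variance $\sigma^2$ given all other observed variables. We call this distribution over models $\mathcal R(p,m)$.

These choices produce a Simpson reversal. Adjusting for $w$ gives the negative estimate $\theta_-$, and adjusting for $w$ and $c_1$ gives the positive estimate $\theta_+$. Exactly one of them is the causal effect. Write $\xi_x=x-\alpha^\top w$.

**Lemma 1.** *A model drawn from $\mathcal R(p,m)$ is almost surely faithful, and R1 applies to every $w_j$ with $\mathcal Z=\{c_i:i\in Z\}$. The eigenvalues of $\Sigma$ lie between two positive absolute constants. Moreover,*

$$
y=(\theta_-\alpha+t)^\top w+\theta_+\xi_x+\sum_{i=1}^p b_i\xi_i+\sigma e,\qquad t=\sum_{i\in Z}g_i, \tag{1}
$$

*where $e$ is a standard Gaussian independent of the other observed variables. In particular, $\Sigma$ depends on $Z$ only through $t$.*

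The sign of $\theta$ is therefore one bit of the solution to a random subset-sum problem. To see why this bit is hidden, imagine replacing the digits of the $g_i$ by LWE samples. No efficient estimator would notice the change. After the change, however, $t$ can take so few values that it says almost nothing about any one covariate.

**Theorem 1.** *Draw a model from $\mathcal R(p,m)$, and $N$ observations from the model, where $m$ and $N$ may depend on $p$. Suppose that either*

*(a) $N$ is polynomial in $p$, and Assumption 1 holds in its polynomial form; or*

*(b) $\log N\le p^{2-\delta}/m$ for a fixed $\delta\in(0,1)$, and Assumption 1 holds in its subexponential form.*

*Then, as $p\to\infty$, every efficient estimator finds the sign of $\theta$ with probability at most*

$$
\frac12+2\sqrt{\frac{m\ln p}{p}}+o(1).
$$

The estimator may know the distribution $\mathcal R(p,m)$, including which variables are the witnesses. The next result shows that the obstacle is computational, and that the range in (b) is essentially the largest possible.

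**Theorem 2.** *There is an absolute constant $C$ such that, for a model drawn from $\mathcal R(p,m)$, the effect can be estimated to within $p^C/\sqrt N$ with probability $1-o(1)$*

*(a) by exhaustive search, if $N\ge p^C\,4^{p/m}$;*

*(b) in time polynomial in $p$ and $\log N$, if $\log N\ge Cp^2/m$.*

The proofs are in the Appendix. To compare the theorems, fix a small $\zeta>0$ and take $m=\lfloor\zeta^2p/(4\ln p)\rfloor$. Then $4^{p/m}$ is polynomial in $p$, so exhaustive search estimates $\theta$ accurately from polynomially many observations. Under the polynomial form of LWE, efficient methods find its sign from such samples with probability at most $1/2+\zeta+o(1)$, although $|\theta|\ge1$. Under the subexponential form, this remains true with $\exp(p^{1-\delta})$ observations.

More generally, for this and every smaller $m$, the subexponential form implies that the sample size needed for efficient estimation is $\exp(p^{2-o(1)}/m)$.

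## 4 AN ALGORITHM UNDER STRONG FAITHFULNESS

We now allow arbitrary graphs, and assume that the model is $\lambda$-strongly faithful and that $\Sigma$ has condition number at most $K$. For fixed $K$, a sample of size $O(|\mathcal W|/\lambda^2)$ estimates $\Sigma$ to a small multiple of $\lambda$ in relative operator norm. All independence tests can then be answered correctly at once, so only the search remains.

Two facts shorten the search. Each indispensable member of a separating set cancels a partial correlation of at least $\lambda$, and the total that can be cancelled is bounded. Also, whatever we condition on, few variables can remain correlated with $y$. This suggests the following procedure.

1. Grow a tree of subsets of $\mathcal W\cup\{x\}$, with root $\emptyset$. The children of $T$ are the sets $T\cup\{c\}$ with $c\notin T$ and $c\not\perp\!\!\!\perp y\mid T$. Stop at depth $\lfloor K^2/\lambda\rfloor$.
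2. At each node $T$ that contains $x$, test R1 with $\mathcal Z=T\setminus\{x\}$ and every witness.
3. At each other node, test R2 with $\mathcal Z=T$ and every witness.

**Theorem 3.** *Suppose that the model is $\lambda$-strongly faithful and that $\Sigma$ has condition number at most $K$. If R1 or R2 applies to any set, the procedure finds an application of that rule. Its running time is at most*

$$
(1+K/\lambda^2)^{K^2/\lambda}
$$

*times a polynomial in the input size, whose degree does not depend on $\lambda$ or $K$.*

The procedure uses only independence tests. Access to the exact covariance matrix does not allow a substantially faster one.

**Theorem 4.** *Consider finding the sign of $\theta$ from an exact rational matrix $\Sigma$, under the promise that the model is $\lambda$-strongly faithful, that the condition number is at most 2, and that R1 applies. Fix $\delta\in(0,1)$.*

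*(a) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm solves this problem, even when $\lambda\ge|\mathcal W|^{-1-\delta}$.*

*(b) Under Assumption 2, no randomized algorithm solves it in time $\exp(O(\lambda^{-(1-\delta)}))$ times a polynomial in the input size.*

The proof builds a matrix in which $\Sigma(w,y\mid\mathcal Z\cup\{x\})$ measures how far $\mathcal Z$ is from encoding a maximum independent set of a given graph. The main difficulty is that all of the exponentially many other partial correlations must stay away from zero. We arrange this by placing their contributions at different orders of magnitude, so that they cannot cancel.

Both arguments also apply to structure learning without latent variables.

**Corollary 1.** *Let $\Sigma$ be $\lambda$-strongly faithful to a DAG without latent variables, with condition number at most $K$. The Markov equivalence class of the DAG can be found within the time bound of Theorem 3. For $K=2$, both lower bounds of Theorem 4 hold for this task, under the same complexity assumptions.*

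## 5 RELATED WORK

The closest results are worst-case hardness theorems. Amin and Wilson (2024) observed that Gaussian partial covariances can be subset sums, and deduced that selecting a separating set is NP-hard. Equation (1) rests on the same observation. Their reduction needs exponential precision and does not impose faithfulness. Gu et al. (2025) proved that deciding whether a non-trivial invariant regression exists across environments is NP-hard, even when non-invariant sets fail by an inverse-polynomial margin. That margin concerns the invariance criterion, whereas strong faithfulness constrains every partial correlation. Neither reduction concerns randomly drawn coefficients.

Chickering et al. (2004) showed that large-sample learning of Bayesian networks is NP-hard, using distributions that need not be faithful to any DAG on the observed variables. Corollary 1 gives hardness when there is such a DAG and faithfulness is strong. Franquesa Monés et al. (2026) give exponential lower bounds on the number of independence tests. Bounds of that kind do not restrict algorithms that use the values of the correlations.

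On the algorithmic side, PC and its latent-variable counterparts are polynomial when the degree is bounded (Kalisch and Bühlmann, 2007; Claassen et al., 2013). The search in R1 and R2 can also be confined to the Markov blanket of $y$; see for example Garcez Vicente et al. (2026). Under the assumptions of Theorem 3 the blanket has at most $K/\lambda^2$ members, which gives an exponent of order $\lambda^{-2}$. Theorems 3 and 4 show that the correct order is $\lambda^{-1}$, up to lower-order factors. The statistical objections to faithfulness raised by Robins et al. (2003) and Uhler et al. (2013) are a separate matter, since our hard instances include statistically easy ones.

The cryptographic tools in Theorem 1 are known. Replacing a random matrix by an indistinguishable one that loses information is the method of Goldwasser et al. (2010) and Micciancio and Peikert (2013). Reading subset-sum weights as vectors of digits appears in Lyubashevsky et al. (2010). Gupte et al. (2024) connect sparse regression with lattice problems. Theorem 2(b) adapts the algorithm of Lagarias and Odlyzko (1985), as analyzed by Frieze (1986) and applied to regression by Zadik and Gamarnik (2018).

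## 6 CONCLUSIONS

Under standard complexity assumptions, a causal effect can be identified by the rules of Entner et al., and be estimable from a sample of polynomial size, while no efficient method finds its sign. This happens with random coefficients, and it happens under strong faithfulness. In the second case, for bounded condition number, the cost of the search is $\exp(\lambda^{-1+o(1)})$ up to polynomial factors.

The two lower bounds have different limitations. Theorem 1 uses a particular family of graphs with weak witnesses, and we do not claim that its models are strongly faithful. Theorem 4 uses tuned coefficients, and its effects are small, though larger than $\sqrt\lambda$. Both use Gaussian errors. Non-Gaussian errors provide further tests of adjustment sets (Entner et al., 2012), and we do not address that case. It also remains open how the running time must depend on $K$, and whether efficient estimation becomes possible in $\mathcal R(p,m)$ from polynomial samples when $p/\log p\ll m\ll p$.

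## APPENDIX: PROOFS

We repeatedly use the identity

$$
\Sigma(a,b\mid T\cup\{c\})=\Sigma(a,b\mid T)-\frac{\Sigma(a,c\mid T)\,\Sigma(b,c\mid T)}{\Sigma(c,c\mid T)}. \tag{2}
$$

### Proof of Lemma 1

The blocks $w$, $(\xi_1,\xi_x)$, $\xi_2,\dots,\xi_p$ are independent, with $\operatorname{Var}(\xi_x)=V$ and $\operatorname{Cov}(\xi_1,\xi_x)=r$. We project $y$ on each block. For $i\ge2$ we have $\operatorname{Cov}(y,\xi_i)=b_i$, whether or not $i\in Z$. For the second block:

| | $\operatorname{Cov}(y,\xi_1)$ | $\operatorname{Cov}(y,\xi_x)$ |
|---|---|---|
| $1\in Z$ | $\theta_+r+b_1$ | $\theta_+V+b_1r$ |
| $1\notin Z$ | $\theta_-r+d_1\mu_1$ | $\theta_-V$ |

The rows agree by the definitions of $b_1$ and $d_1$, so the projection is $\theta_+\xi_x+b_1\xi_1$ in both cases. Finally,

$$
\operatorname{Cov}(w,y)=\theta\alpha+\sum_{i\in Z}b_ia_i=\theta_-\alpha+t,
$$

because $g_1=\Delta\alpha+b_1a_1$. The latent variables contribute at most $\sum_i d_i^2=O(1)$ to the residual variance of $y$. Hence $\operatorname{Var}(e_y)>0$ when $C_0$ is large, and (1) holds.

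The covariance matrix of $(w,\xi_1,\dots,\xi_p,\xi_x,\sigma e)$ has eigenvalues between two positive absolute constants. The observed vector is its image under a triangular map with three blocks, identity diagonal, and off-diagonal blocks of norm $O(1)$. This map and its inverse have bounded norm, which proves the eigenvalue claim.

Given $Z$, the edge coefficients, $\operatorname{Var}(e_x)$ and $\operatorname{Var}(e_y)$ have a joint density. Here we use that $(\theta_+,\theta_-)$ determines each of $(\theta_+,b_1)$ and $(\theta_-,d_1)$ invertibly, since $V>r^2$. The coefficients still have a joint density after every variable is rescaled to unit error variance. Unfaithful coefficients form a null set (Spirtes et al., 2000), so the model is almost surely faithful.

Every parent of $y$ either lies in $\mathcal Z\cup\{x\}$ or is some $v_i$ with $i\notin Z$. The only other neighbour of such a $v_i$ is $c_i$, which is childless and outside $\mathcal Z$. So $\mathcal Z\cup\{x\}$ d-separates $w_j$ from $y$. The path $w_j\to x\to y$ is active given $\mathcal Z$, so R1 applies. □

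### Proof of Theorem 1 (Random coefficients)

Let $z\in\{0,1\}^p$ be the indicator vector of $Z$. Finding the sign of $\theta$ means finding $z_1$.

Put $n=\lceil p/\ln^2p\rceil$ and $L=\lceil\log_2N+C_1\log_2p\rceil$, with $C_1$ a large constant. In case (a), choose $\ell=\lceil a\log_2n\rceil$ with $a$ so large that $\ell\ge L$. In case (b), choose $\ell=\lceil n^{1-\delta/2}\rceil$. Let $q=2^\ell$, $J=\lceil L/\ell\rceil$ and $M=mJ$. In case (a) we have $M=m$. In case (b) we have $M\le m+mL/\ell$ and $mL=O(p^{2-\delta})$. So in both cases

$$
n+M\le m+o(p/\ln p). \tag{3}
$$

**Step 1: truncation.** Write each coordinate of each $g_i$ as $p^{-2}(2U-1)$, with $U$ uniform on $[0,1]$, and keep only the first $J$ base-$q$ digits of $U$. This changes $\Sigma$ by at most $p^{O(1)}2^{-L}$ in Frobenius norm. By the eigenvalue bounds and Pinsker's inequality, it changes the law of the sample by at most $\sqrt N\,p^{O(1)}2^{-L}=o(1)$ in total variation.

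The retained digits form a uniform matrix $D\in\{0,\dots,q-1\}^{M\times p}$, whose $i$th column encodes $g_i$. The truncated sum $t$ is a function of

$$
Y=(Dz,\;|Z|),
$$

where $Dz$ is computed over the integers. By Lemma 1, the data can be generated from $D$, $Y$ and independent randomness.

**Step 2: replacing the digits.** Consider the following test on a matrix $D$. Draw $z$ and the remaining parameters, simulate the estimator's input, and accept if the estimator recovers $z_1$.

This test is efficient. Indeed $\log N=O(p^2)$, and the Bartlett decomposition generates the sample covariance matrix from $O(p^2)$ Gaussian and chi-squared variables. These can be sampled to any polynomial number of digits in polynomial time.

Now draw a uniform $B\in\mathbb Z_q^{M\times n}$, and replace $D$ by

$$
D=BS+E \bmod q,
$$

where $S\in\mathbb Z^{n\times p}$ and $E\in\mathbb Z^{M\times p}$ have independent entries with law $\chi$. Replacing one column at a time, Assumption 1 shows that the acceptance probability changes by $o(1)$. Conditioning each entry of $S$ and $E$ to have absolute value at most $n^2$ changes it by a further $o(1)$. It remains to bound the acceptance probability for this last distribution of $D$.

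**Step 3: counting.** Fix $\Omega=(B,S,E)$. The vector $Dz\bmod q$ is determined by $Sz$ and $Ez$, whose entries are integers in $[-p^3,p^3]$. The entries of $\lfloor Dz/q\rfloor$ lie in $\{0,\dots,p-1\}$. So $Y$ takes at most $(2p^3+1)^{n+M}p^M(p+1)$ values. For large $p$, its entropy in nats satisfies

$$
H(Y\mid\Omega)\le5(n+M)\ln p .
$$

The bits $z_i$ are independent given $\Omega$. Therefore

$$
\sum_{i=1}^pI(z_i;Y\mid\Omega)\le I(z;Y\mid\Omega)\le H(Y\mid\Omega).
$$

Permuting the entries of $z$ together with the columns of $S$ and $E$ preserves their joint law and leaves $Y$ unchanged. So the $p$ terms on the left are equal. Since $z_1$ is independent of $\Omega$, (3) gives

$$
I(z_1;\,Y,\Omega)\le\frac{5m\ln p}{p}+o(1).
$$

The estimator's output is a randomized function of $(Y,\Omega)$. If $z_1$ were independent of $(Y,\Omega)$, the output would be correct with probability $1/2$. By Pinsker's inequality, it is correct with probability at most $1/2+\sqrt{I(z_1;Y,\Omega)/2}$. This gives the stated bound. □

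### Proof of Theorem 2 (Estimation)

By (1), the following quantities can be read from $\Sigma$:

- $a_i=\operatorname{Cov}(w,c_i)$ and $\alpha=\operatorname{Cov}(w,x)$;
- $b_i=\Sigma(y,c_i\mid w)$ for $i\ge2$;
- $\theta_-$, the coefficient of $x$ in the regression of $y$ on $(x,w)$;
- $\theta_+$ and $b_1$, the coefficients of $x$ and $c_1$ in the regression of $y$ on $(x,w,c_1)$.

They determine every $g_i$, and also $t=\operatorname{Cov}(w,y)-\theta_-\alpha$. By the eigenvalue bounds, all these functions are Lipschitz near $\Sigma$, with absolute constants. By Markov's inequality, the sample covariance matrix is within $p^{3/2}/\sqrt N$ of $\Sigma$ in Frobenius norm, with probability $1-o(1)$.

Let $G$ be the $m\times p$ matrix with columns $p^2g_i$, and put $\tau=p^4/\sqrt N$. With probability $1-o(1)$, we obtain estimates $\hat G$ of $G$, $\hat t$ of $Gz$, and $\hat\theta_\pm$ of $\theta_\pm$, all with entrywise error at most $\tau$. It suffices to recover $z$.

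The entries of $G$ are independent, uniform on $[-1,1]$, and independent of $z$. For a non-zero integer vector $k$, the coordinates of $Gk$ are independent and have densities at most $1/2$. Hence

$$
P(\|Gk\|_\infty\le s)\le s^m. \tag{4}
$$

**(a)** Choose $z'\in\{0,1\}^p$ to minimize $\|\hat Gz'-\hat t\|_\infty$. The value at $z$ is at most $(p+1)\tau$, so $\|G(z'-z)\|_\infty\le2(p+1)\tau$. By (4), some $z'\ne z$ satisfies this with probability at most $2^p(2(p+1)\tau)^m$. This tends to zero when $N\ge p^{12}4^{p/m}$.

**(b)** Round $\hat G/\tau$ and $\hat t/\tau$ to integer arrays $\tilde G$ and $\tilde t$. Their entries are within 2 of those of $G/\tau$ and $Gz/\tau$. Consider the lattice of rank $p+1$

$$
\{(k,\;k_0,\;\tilde Gk-k_0\tilde t):\ k\in\mathbb Z^p,\ k_0\in\mathbb Z\}.
$$

For large $p$, the point with $(k,k_0)=(z,1)$ has length at most $p^3$. The algorithm of Lenstra et al. (1982) finds, in polynomial time, a non-zero point at most $2^{p/2}$ times longer than a shortest one. Its length is thus at most $R=2^{p/2}p^3$, and it satisfies

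$$
\|G(k-k_0z)\|_\infty\le\tau\,(R+2(p+1)R)\le3pR\tau .
$$

By (4), the probability that this holds for some $(k,k_0)$ with entries bounded by $R$ and $k\ne k_0z$ is at most $(2R+1)^{p+1}(3pR\tau)^m$. Since $m\le p$, this tends to zero when $\log N\ge Cp^2/m$. Otherwise $k=k_0z$ with $k_0\neq0$, which gives $z$. □

### Proof of Theorem 3 (Algorithm)

Scale $\Sigma$ so that its eigenvalues lie in $[1,K]$. The same bounds then hold for all marginal and conditional covariance matrices. Call $S$ an *irreducible separator* of $a$ and $y$ if $\Sigma(a,y\mid S)=0$ and $\Sigma(a,y\mid S\setminus\{c\})\ne0$ for every $c\in S$.

**Step 1: irreducible separators are small.** Let $P$ be the inverse covariance matrix of $S\cup\{a,y\}$. Its eigenvalues lie in $[1/K,1]$, and $P_{ay}=0$. After dropping $c\in S$, the inverse covariance matrix has $(a,y)$ entry $-P_{ac}P_{cy}/P_{cc}$ and diagonal entries at least $1/K$. The corresponding partial correlation is non-zero, so

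$$
\lambda\le K^2|P_{ac}P_{cy}|.
$$

The rows of $P$ have length at most one. Summing over $c$ and applying the Cauchy–Schwarz inequality gives $|S|\le K^2/\lambda$.

**Step 2: the tree contains them.** Let $T$ be a proper subset of an irreducible separator $S$. Suppose that $\Sigma(c,y\mid T)=0$ for all $c\in S\setminus T$. By Gaussianity, $y$ is then independent of $S\setminus T$ given $T$. Together with $y\perp\!\!\!\perp a\mid S$, this makes $y$ independent of $\{a\}\cup(S\setminus T)$ given $T$, contradicting irreducibility. So some child of $T$ is contained in $S$. By induction and Step 1, $S$ is a node of the tree.

**Step 3: the tree is small.** For every $T$,

$$
\sum_c\Sigma(c,y\mid T)^2\le K\,\Sigma(y,y\mid T),\qquad \Sigma(c,c\mid T)\ge1 .
$$

So the squared partial correlations with $y$ sum to at most $K$, and $T$ has at most $K/\lambda^2$ children. This gives the running time.

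**Step 4: irreducible separators suffice.** If $x\perp\!\!\!\perp y\mid\mathcal Z$ for some $\mathcal Z$, a smallest such set is irreducible. In the two remaining cases, choose a pair $(w,\mathcal Z)$ satisfying the rule with $|\mathcal Z|$ smallest. Let $c\in\mathcal Z$ and $T=\mathcal Z\setminus\{c\}$.

*Second clause of R2.* Suppose that $\Sigma(w,y\mid T)=0$. Minimality gives $\Sigma(w,x\mid T)=0$. Since $\Sigma(w,x\mid\mathcal Z)\ne0$, identity (2) shows that $\Sigma(w,c\mid T)$ and $\Sigma(c,x\mid T)$ are non-zero. Since $\Sigma(w,y\mid\mathcal Z)=0$, it then shows that $\Sigma(c,y\mid T)=0$. So $(c,T)$ satisfies the rule, a contradiction. Hence $\mathcal Z$ is an irreducible separator of $w$ and $y$.

*R1.* By soundness R2 does not apply, so $\Sigma(x,y\mid T)\ne0$. Suppose that $\Sigma(w,y\mid T\cup\{x\})=0$. Minimality gives $\Sigma(w,y\mid T)=0$, and (2) then gives $\Sigma(w,x\mid T)=0$. Since $\Sigma(w,y\mid\mathcal Z)\ne0$, both $\Sigma(w,c\mid T)$ and $\Sigma(c,y\mid T)$ are non-zero. It follows that

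$$
\Sigma(w,c\mid T\cup\{x\})=\Sigma(w,c\mid T)\ne0 .
$$

The partial covariance of $w$ and $y$ vanishes both given $T\cup\{x\}$ and given $T\cup\{x,c\}$. By (2), $\Sigma(c,y\mid T\cup\{x\})=0$. So $(c,T)$ satisfies R1, a contradiction. The first condition of R1 says that $x$ cannot be dropped either. Hence $\mathcal Z\cup\{x\}$ is an irreducible separator of $w$ and $y$. □

### Proof of Theorem 4 (Strong faithfulness)

**Step 1: the source problem.** We are given an integer $k$ and a graph $H$ of maximum degree at most a constant $D$. We are promised that $H$ has a unique maximum independent set $I^*$, and that $|I^*|=k$. The task is to find $I^*$.

A uniquely satisfiable 3-CNF formula, in which each variable occurs a bounded number of times, yields such a graph of linear size (Feige et al., 1996). Take one vertex for each clause and each assignment to its variables that satisfies it. Join inconsistent pairs, and let $k$ be the number of clauses.

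A randomized polynomial-time algorithm for uniquely satisfiable formulas implies $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani, 1986). The usual reductions to 3-CNF with bounded occurrences preserve the number of solutions, so the same holds for the source problem.

Under Assumption 2, uniquely satisfiable 3-CNF formulas require exponential time (Calabro et al., 2008). For every $\gamma>0$, the sparsification lemma (Impagliazzo et al., 2001) writes a 3-CNF formula on $v$ variables as a disjunction of at most $2^{\gamma v}$ formulas on the same variables with bounded occurrences, in time $2^{\gamma v}v^{O(1)}$. So Assumption 2 rules out solving the source problem, for every $D$, in time $2^{o(|H|)}$.

Given $H$ and a marked vertex, we construct a matrix $\Sigma$ whose effect is negative exactly when the marked vertex lies in $I^*$.

**Step 2: the matrix.** For each vertex $i$, take two covariates $c_i$ and $c_i'$. Let $\mathcal C$ be the set of these covariates, $n=|\mathcal C|$, and $\mathcal W=\mathcal C\cup\{w\}$. Write $c^\circ$ for the primed covariate of the marked vertex.

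Define a symmetric matrix $A$ on $\mathcal C$ by $A(c_i,c_i')=-1$, by $A(c_i,c_j')=1$ when $ij$ is an edge of $H$, and by zero elsewhere. Fix a positive integer $d$, and put

$$
h=1/\lceil n^{1/(2d)}\rceil,\qquad \epsilon=h^2,\qquad\tau=h^3,\qquad\beta=h^{2d+5},\qquad\mu=h^{d+3}.
$$

Then $n\beta\le h^5$, $n\mu^2\le h^6$ and $\mu^2=h\beta$. From now on $n$ is large, and implied constants depend only on $d$ and $D$. In particular, they do not depend on any conditioning set.

Define a symmetric matrix $\Gamma$ on $\mathcal C\cup\{w,y\}$ by

$$
\Gamma_{\mathcal C\mathcal C}=I+\epsilon A+\beta\mathbf 1\mathbf 1^\top,\qquad\Gamma_{ww}=\Gamma_{yy}=1,
$$
$$
\Gamma_{wc_i}=\Gamma_{yc_i'}=\mu,\qquad\Gamma_{wc_i'}=\Gamma_{yc_i}=-\mu\tau .
$$

Call $\mathcal Z\subseteq\mathcal C$ *clean* if it consists of the pairs $c_i,c_i'$ for $i$ in an independent set of $H$. Let $\mathcal Z^*$ be the clean set given by $I^*$. For clean $\mathcal Z$, the number $\Gamma_{w\mathcal Z}\Gamma_{\mathcal Z\mathcal Z}^{-1}\Gamma_{\mathcal Zy}$ depends only on the number of pairs. Let $\Gamma_{wy}$ be its value for $k$ pairs. This value is $O(n\mu^2)$, and it can be computed without knowing $I^*$.

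Finally, let $x$ be standard Gaussian. Given $x$, let the other variables have covariance matrix $\Gamma$ and mean $fx$, where

$$
f_c=\beta+\epsilon\,\mathbb 1\{c=c^\circ\}\quad(c\in\mathcal C),\qquad f_w=\epsilon\mu,\qquad f_y=\epsilon\mu/2 .
$$

The resulting matrix $\Sigma$ is rational and computable in polynomial time. It satisfies $\|\Sigma-I\|=O(\epsilon)$. So it is positive definite, its condition number is at most 2, and all conditional variances are $1+O(\epsilon)$.

**Step 3: pairs that involve neither $w$ nor $y$.** Let $\mathcal C^+=\mathcal C\cup\{x\}$. Extend $A$ to $\mathcal C^+$ by setting $A(x,c^\circ)=A(c^\circ,x)=1$, with zeros elsewhere. On $\mathcal C^+$ we have $\Sigma=I+E_0+E_1$. Here $E_0$ is $\epsilon A$ plus the diagonal entry $\epsilon^2$ at $c^\circ$. All entries of $E_1$ are $\beta(1+O(\epsilon))$, except for a zero at $(x,x)$. The absolute row sums of $E_0$ and $E_1$ are $O(\epsilon)$ and $O(h^5)$ respectively.

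Let $T\subseteq\mathcal C^+$, and let $a,b\in\mathcal C^+\setminus T$ be distinct. The Neumann series for $\Sigma_{TT}^{-1}$ expresses $\Sigma(a,b\mid T)$ as a signed sum over walks from $a$ to $b$ with interior vertices in $T$. Each step carries a factor from $E_0$ or from $E_1$.

The walks that use only $E_0$ contribute $\sum_{j\ge1}N_j\epsilon^j$, where the $N_j$ are integers with $|N_j|\le(D+3)^j$. Cut every other walk at its first $E_1$ step. This shows that their total absolute weight is at most $\beta(1+O(\epsilon))$. The one-step walk alone contributes $\beta(1+O(\epsilon))$, so the rest contribute $O(\epsilon\beta)$. Therefore

$$
\Sigma(a,b\mid T)=\sum_{j\ge1}N_j\epsilon^j+\beta(1+O(\epsilon)).
$$

Now $\beta=\epsilon^{d+5/2}$ is not an integer power of $\epsilon$. If $N_j\ne0$ for some $j\le d+2$, the first such term dominates all the others. Otherwise the series is $O(\epsilon^{d+3})$ and the last term dominates. In both cases

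$$
|\Sigma(a,b\mid T)|\ge\beta/2. \tag{5}
$$

**Step 4: pairs that involve one of $w$ and $y$.** Let $s\in\{w,y\}$, $T\subseteq\mathcal C^+$ and $a\in\mathcal C^+\setminus T$. The entries $\Sigma_{sb}$ with $b\in\mathcal C^+$ are $O(\mu)$, so the same series gives

$$
\Sigma(s,a\mid T)=\Sigma_{sa}-\epsilon\sum_{b\in T}A(a,b)\,\Sigma_{sb}+O(\epsilon^2\mu).
$$

We also have $\Sigma_{sc}=\Gamma_{sc}+O(\epsilon^2\mu)$ for $c\in\mathcal C$. Define the integer $n_c(T)=\sum_{b\in T\cap\mathcal C}A(c,b)$. For $c\in\mathcal C\setminus T$, the two numbers $\Sigma(w,c\mid T)$ and $\Sigma(y,c\mid T)$ are, in some order,

$$
\mu(1+O(\epsilon))\qquad\text{and}\qquad-\mu\big(\tau+\epsilon\,n_c(T)+O(\epsilon^2)\big). \tag{6}
$$

For $x\notin T$,

$$
\Sigma(w,x\mid T)=\epsilon\mu(1+O(\epsilon)),\qquad
\Sigma(y,x\mid T)=\epsilon\mu\big(\tfrac12-\mathbb 1\{c^\circ\in T\}+O(\epsilon)\big). \tag{7}
$$

Since $\epsilon^2\ll\tau\ll\epsilon$, all the numbers in (6) and (7) have absolute value at least $\mu\tau/2$.

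We must also allow $w$ and $y$ in the conditioning set. Note that $\Sigma(w,y\mid T)=O(n\mu^2)=O(h^6)$. By (2), conditioning additionally on $w$, on $y$, or on both changes the quantity in (5) by $O(\mu^2)=o(\beta)$. Conditioning on the other one of $w,y$ changes those in (6) and (7) by $O(h^6\mu)=o(\mu\tau)$. So these lower bounds persist, up to a factor of two.

**Step 5: the pair $w,y$.** For $\mathcal Z\subseteq\mathcal C$, let

$$
F(\mathcal Z)=\Sigma(w,y\mid\mathcal Z\cup\{x\})=\Gamma_{wy}-\Gamma_{w\mathcal Z}\Gamma_{\mathcal Z\mathcal Z}^{-1}\Gamma_{\mathcal Zy}.
$$

Then $F(\mathcal Z^*)=0$ exactly. By (2) and (6), for $c\in\mathcal C\setminus\mathcal Z$,

$$
F(\mathcal Z\cup\{c\})-F(\mathcal Z)=\mu^2\big(\tau+\epsilon\,n_c(\mathcal Z)+O(\epsilon^2)\big). \tag{8}
$$

Let $F_j$ be the common value of $F$ on clean sets with $j$ pairs. Adding the pairs of $\mathcal Z^*$ one at a time, (8) gives

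$$
F_{j+1}-F_j=\mu^2(2\tau-\epsilon+O(\epsilon^2))\le-\mu^2\epsilon/2\qquad(j<k).
$$

Every clean set other than $\mathcal Z^*$ has fewer than $k$ pairs, and so has $F\ge\mu^2\epsilon/2$.

If $n_c(\mathcal Z)<0$, then $\mathcal Z$ contains the partner of $c$ and no $b$ with $A(c,b)=1$. If this holds for every $c\in\mathcal Z$, the set is clean. So a set that is not clean contains some $c$ with $n_c(\mathcal Z)\ge0$. By (8), deleting that $c$ lowers $F$ by at least $\mu^2\tau/2$. Repeated deletion ends at a clean set, where $F\ge0$. Hence

$$
F(\mathcal Z)\ge\mu^2\tau/2\qquad\text{for all }\mathcal Z\ne\mathcal Z^*.
$$

When $x$ is not conditioned on, (2) and (7) give

$$
\Sigma(w,y\mid\mathcal Z)=F(\mathcal Z)\pm\big(\tfrac12+o(1)\big)\epsilon^2\mu^2 .
$$

This has absolute value at least $\epsilon^2\mu^2/4=h^{2d+10}/4$ for every $\mathcal Z$, including $\mathcal Z^*$.

Steps 3–5 cover all pairs and all conditioning sets. Exactly one partial correlation vanishes, namely that of $w$ and $y$ given $\mathcal Z^*\cup\{x\}$. All the others have absolute value at least

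$$
\lambda=h^{2d+11},\qquad\text{where}\qquad \lambda^{-1}=O\big(n^{1+11/(2d)}\big).
$$

**Step 6: a causal model with this covariance matrix.** Let $O=(w,x,\mathcal Z^*)$ and $R=\mathcal C\setminus\mathcal Z^*$. By the vanishing partial correlation,

$$
y=\theta x+\gamma^\top\mathcal Z^*+\eta
$$

for some $\theta$ and $\gamma$, with $\eta$ independent of $O$. Subtract a small multiple of the identity from the covariance matrix of $(O,R,\eta)$. The result is still positive definite. It is the covariance matrix of a Gaussian vector $(O',R',v)$ in which $v$ is independent of $O'$.

Express $O'$ and $R'-\mathbb E[R'\mid v]$ as linear functions of a vector $u$ of independent Gaussians, independent of $v$. Take $u$ and $v$ as latent variables, and add back the subtracted variance as independent errors. This gives a model in which $O$ has parents $u$, $R$ has parents $u$ and $v$, and

$$
y=\theta x+\gamma^\top\mathcal Z^*+v+e_y .
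$$

The model has covariance matrix $\Sigma$ and obeys the ordering assumptions of Section 2. The members of $R$ are childless, so $\mathcal Z^*\cup\{x\}$ d-separates $w$ from $y$. The model is therefore $\lambda$-strongly faithful, and R1 applies to $(w,\mathcal Z^*)$. By (7), its effect is

$$
\theta=\frac{\Sigma(y,x\mid\mathcal Z^*)}{\Sigma(x,x\mid\mathcal Z^*)}=\epsilon\mu\big(\tfrac12-\mathbb 1\{c^\circ\in\mathcal Z^*\}+O(\epsilon)\big).
$$

This is negative exactly when the marked vertex lies in $I^*$.

**Step 7: conclusion.** Marking each vertex in turn, an algorithm for the sign recovers $I^*$, after the usual amplification of its success probability. For (a), choose $d$ with $11/(2d)<\delta$. For (b), choose $d$ with $(1+11/(2d))(1-\delta)<1$, so that the total time is $2^{o(n)}$. Both claims now follow from Step 1. □

### Proof of Corollary 1

Steps 1–3 of the proof of Theorem 3 do not use the ordering assumptions. Every separable pair has an irreducible separator. Growing the tree with each variable in the role of $y$ therefore finds the skeleton, and a separating set for every non-adjacent pair. These determine the equivalence class in polynomial time (Spirtes et al., 2000; Meek, 1995).

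For the lower bounds, take the matrix in the proof of Theorem 4. Order the variables as $\mathcal Z^*,x,w,y,R$, and form the complete DAG in this order without the edge $w\to y$. The matrix is Markov and $\lambda$-strongly faithful to this DAG. Its v-structures are $w\to c\leftarrow y$ for $c\in R$, so its equivalence class reveals $I^*$. □

## References

Amin, A. N. and Wilson, A. G. (2024). Scalable and flexible causal discovery with an efficient test for adjacency. arXiv:2406.09177.

Applebaum, B., Cash, D., Peikert, C., and Sahai, A. (2009). Fast cryptographic primitives and circular-secure encryption based on hard learning problems. In *CRYPTO*.

Calabro, C., Impagliazzo, R., Kabanets, V., and Paturi, R. (2008). The complexity of Unique k-SAT: An isolation lemma for k-CNFs. *Journal of Computer and System Sciences*, 74(3):386–393.

Chickering, D. M., Heckerman, D., and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5:1287–1330.

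Claassen, T., Mooij, J. M., and Heskes, T. (2013). Learning sparse causal models is not NP-hard. In *UAI*.

Entner, D., Hoyer, P. O., and Spirtes, P. (2012). Statistical test for consistent estimation of causal effects in linear non-Gaussian models. In *AISTATS*.

Entner, D., Hoyer, P. O., and Spirtes, P. (2013). Data-driven covariate selection for nonparametric estimation of causal effects. In *AISTATS*.

Feige, U., Goldwasser, S., Lovász, L., Safra, S., and Szegedy, M. (1996). Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43(2):268–292.

Franquesa Monés, M., Zhang, J., and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

Frieze, A. M. (1986). On the Lagarias–Odlyzko algorithm for the subset sum problem. *SIAM Journal on Computing*, 15(2):536–539.

Garcez Vicente, A. L., van Seeventer, G., and Salehkaleybar, S. (2026). Data-driven and cycle-agnostic covariate selection for nonparametric causal effect estimation. arXiv:2605.06385.

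Goldwasser, S., Kalai, Y. T., Peikert, C., and Vaikuntanathan, V. (2010). Robustness of the learning with errors assumption. In *Innovations in Computer Science*.

Gu, Y., Fang, C., Xu, Y., Guo, Z., and Fan, J. (2025). Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354.

Gupte, A., Vafa, N., and Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. In *Theory of Cryptography Conference*.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530.

Kalisch, M. and Bühlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *Journal of Machine Learning Research*, 8:613–636.

Lagarias, J. C. and Odlyzko, A. M. (1985). Solving low-density subset sum problems. *Journal of the ACM*, 32(1):229–246.

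Lenstra, A. K., Lenstra, H. W., and Lovász, L. (1982). Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261:515–534.

Lyubashevsky, V., Palacio, A., and Segev, G. (2010). Public-key cryptographic primitives provably as secure as subset sum. In *Theory of Cryptography Conference*.

Meek, C. (1995). Causal inference and causal explanation with background knowledge. In *UAI*.

Micciancio, D. and Peikert, C. (2013). Hardness of SIS and LWE with small parameters. In *CRYPTO*.

Peikert, C., Regev, O., and Stephens-Davidowitz, N. (2017). Pseudorandomness of Ring-LWE for any ring and modulus. In *STOC*.

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56(6):34.

Robins, J. M., Scheines, R., Spirtes, P., and Wasserman, L. (2003). Uniform consistency in causal inference. *Biometrika*, 90(3):491–515.

Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press, 2nd edition.

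Uhler, C., Raskutti, G., Bühlmann, P., and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41(2):436–463.

Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93.

Zadik, I. and Gamarnik, D. (2018). High dimensional linear regression using lattice basis reduction. In *NeurIPS*.

Zhang, J. and Spirtes, P. (2003). Strong faithfulness and uniform consistency in causal inference. In *UAI*.
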